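# On the suboptimality of the eigenvector relaxation for angular synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filbir, Krahmer and Melnyk proved error bounds of nearly the same form for weighted least squares angular synchronization and for its eigenvector relaxation. We show that, under their adversarial noise model, the two methods can nevertheless be far apart. We first determine, up to absolute constants, the smallest worst-case error achievable on each connected weighted graph at each noise level. Least squares attains it, and so does the semidefinite relaxation, whether or not it is tight. On unweighted graphs with at most $d$ vertices and degrees at most $\Delta$, where $24\le\Delta\le d$, the eigenvector relaxation can miss it by a factor of order $\Delta^{1/6}d^{1/3}$, and this order is sharp. In ptychography, with magnitude-based weights and the error measured on the signal, the factor is unbounded in a fixed dimension. Finally, every connected graph has a diagonal normalization, independent of the noise level, with which a single eigenvector is optimal up to an absolute constant.

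## 1 Introduction

Angular synchronization asks for a vector $x\in\mathbb T^d$ of phase factors, given noisy values of the products $x_\ell x_j^*$ on the edges of a graph. It is a basic step in several phase retrieval algorithms [1, 13, 16]. The products do not see a global phase, so errors are measured by

$$
\operatorname{dist}_\mu(u,x)=\min_{\theta}\|u-e^{i\theta}x\|_\mu,\qquad \|v\|_\mu^2=\sum_\ell\mu_\ell|v_\ell|^2,
$$

where the $\mu_\ell$ are positive. We omit the index in the usual case $\mu\equiv1$. In ptychography, $x$ consists of the phases of a signal $y$, and the choice $\mu_\ell=|y_\ell|^2$ gives the error of the reconstructed signal.

The standard estimators are the least squares problem (LSP) and its two relaxations proposed by Singer [19], the semidefinite relaxation (SDP) and the much cheaper eigenvector relaxation (ER). Their analysis has followed two lines.

For independent Gaussian noise on complete or sufficiently dense random graphs, the three methods are equally accurate. At high signal-to-noise ratio, each attains the minimax error with the exact leading constant [10, 11, 20].

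For adversarial noise on a general graph, the guarantees are expressed through a spectral gap [6, 13, 16]. Filbir, Krahmer and Melnyk [7] proved such bounds for LSP and ER with arbitrary edge weights, and the two bounds differ only by a tightness factor. They observed similar accuracy for ER and SDP in experiments, and proposed weighted error metrics for ptychography as a topic for further work. This leaves open whether ER really is as accurate as LSP on a given graph, or whether the spectral gap is too coarse to tell them apart.

We show that the spectral gap is too coarse. On every connected graph the optimal error is given by a capacity profile, and LSP and SDP attain it up to a constant (Theorem 3.1). Our main results are lower bounds for ER against this benchmark. Theorem 3.2 gives the exact order of the largest possible loss. Theorem 3.3 gives ptychographic data with arbitrarily small noise on which ER fails completely while SDP succeeds. Theorem 3.5 shows that the loss disappears if the eigenvalue problem is normalized using the whole graph. We are not aware of earlier results of this kind for adversarial angular synchronization.

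Several of our tools come from other areas. Splitting eigenvectors by a symmetry to defeat a spectral method goes back to Guattery and Miller [12], and localization on dangling subgraphs is familiar in spectral clustering [21]. Lemma 4.2 is a vector-valued graph version of the capacity criterion of Barthe, Cattiaux and Roberto [3] for weak Poincaré inequalities [17]. Weighted Poincaré inequalities are known to imply weak ones [5], and a passage in the other direction appears in [4]. Theorem 3.5 needs one weight that loses only a constant at all scales. We obtain it by a minimax argument in the spirit of Maurey's factorization theorem [14].

## 2 Problem setup and previous results

Let $G=(V,E,W)$ be a connected graph with at least two vertices and symmetric weights $w_{\ell,j}$, positive exactly on $E$. As in [7], $E$ contains both orientations of each edge. We write $A_G$ for the adjacency matrix, $D$ for the diagonal matrix of the degrees $\deg(\ell)=\sum_jw_{\ell,j}$, and $\tau_G$ for the second smallest eigenvalue of $D-W$. For a vector $m$ and a set $A$ we put $m(A)=\sum_{\ell\in A}m_\ell$. The map $\operatorname{sgn}(\xi)=\xi/|\xi|$, with $\operatorname{sgn}(0)=0$, acts entrywise. The symbols $\lesssim$ and $\asymp$ hide absolute constants only.

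Let $X=A_G\circ xx^*$ and $R_{\ell,j}=w_{\ell,j}^{1/2}$. The data form a Hermitian matrix $\hat X$ that is unimodular on $E$ and zero elsewhere. We call $(x,\hat X)$ an *instance of level $\varepsilon$* if

$$
\|R\circ(\hat X-X)\|_F\le\varepsilon .
$$

With $\hat L=D-W\circ\hat X$, the three methods are as follows.

- **LSP** returns a minimizer $\tilde x$ of $z^*\hat Lz$ over vectors with unimodular entries.
- **SDP** minimizes $\operatorname{tr}(\hat LZ)$ over $Z\succeq0$ with unit diagonal. It returns $\operatorname{sgn}(v)$ for a leading eigenvector $v$ of $Z\operatorname{diag}(\mu)$. For $\mu\equiv1$ this is the rounding used in [7].
- **ER**, with a normalization $m\in(0,\infty)^V$, returns $\operatorname{sgn}(z)$ for a minimizer $z$ of

$$
\min_{z\ne0}\ \frac{z^*\hat Lz}{\|z\|_m^2}. \tag{1}
$$

Unless stated otherwise, ER refers to $m\equiv1$, as in [7]. The choice $m=\deg$ gives the normalized method of [2, 13]. The closest earlier result is the following.

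**Theorem 2.1** ([7, Theorem 3.1]). *For an instance of level $\varepsilon$, let $z$ solve (1) with $m\equiv1$ and $\|z\|_2^2=|V|$. Then*

$$
\operatorname{dist}(\tilde x,x)\le\frac{2\varepsilon}{\sqrt{\tau_G}},\qquad
\operatorname{dist}(\operatorname{sgn}(z),x)\le\frac{2c_z\,\varepsilon}{\sqrt{\tau_G}},\qquad c_z=\sqrt{2+2\|z\|_\infty^2}.
$$

In [7] the first bound is transferred to SDP under a tightness condition. Demanet and Jugnon [6] need no tightness for a related feasibility program, but their bounds also depend on the spectral gap.

Our benchmark is the minimax error

$$
\operatorname{err}_*(\varepsilon)=\inf_{\mathcal A}\ \sup\ \operatorname{dist}_\mu(\mathcal A(\hat X),x).
$$

The supremum is over all instances of level $\varepsilon$ on $G$. The infimum is over all maps $\mathcal A$ into $\mathbb C^V$, which may depend on $G$, $\mu$ and $\varepsilon$. We write $\operatorname{err}_{\rm ER}(\varepsilon)$ for the corresponding supremum for ER, taken also over the minimizers of (1).

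## 3 Optimal error bounds and lower bounds

For a map $F$ from $V$ to a Euclidean space, let

$$
\mathcal E(F)=\sum_{(\ell,j)\in E}w_{\ell,j}\|F_\ell-F_j\|^2 .
$$

For disjoint nonempty sets $A,A'\subset V$, the capacity $\operatorname{cap}(A,A')$ is the minimum of $\mathcal E(f)$ over all $f:V\to[0,1]$ with $f=1$ on $A$ and $f=0$ on $A'$. Define the *capacity profile*

$$
\Psi(t)=\max_{A,A'}\ \min\{\mu(A),\mu(A')\}\cdot\min\Big\{1,\frac{t}{\operatorname{cap}(A,A')}\Big\}.
$$

**Theorem 3.1.** *For every connected weighted graph, every $\mu$ and every $\varepsilon>0$,*

$$
\operatorname{err}_*(\varepsilon)^2\ge\tfrac13\Psi(\varepsilon^2).
$$

*On every instance of level $\varepsilon$, each output $u$ of LSP or SDP satisfies $\operatorname{dist}_\mu(u,x)^2\lesssim\Psi(\varepsilon^2)$.*

For $\mu\equiv1$ one has $\Psi(t)\le t/\tau_G$, so this contains the LSP bound of Theorem 2.1 up to a constant. The profile can be much smaller, because a weakly attached set never contributes more than its own mass.

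No such improvement is possible for ER. For $\mu\equiv1$, let

$$
\Gamma(G)=\sup_{\varepsilon>0}\frac{\operatorname{err}_{\rm ER}(\varepsilon)}{\operatorname{err}_*(\varepsilon)} .
$$

**Theorem 3.2.** *Let $24\le\Delta\le d$.*

*(i) Over connected unweighted graphs with at most $d$ vertices and degrees at most $\Delta$,*

$$
\max_G\Gamma(G)\asymp\Delta^{1/6}d^{1/3}.
$$

*Specifically, one such graph with at least $d/4$ vertices carries an instance on which every output of ER is orthogonal to $x$, while LSP and SDP have error $\lesssim(d/\Delta)^{1/6}$.*

*(ii) Over connected weighted graphs with at most $d$ vertices, $\sup_G\Gamma(G)\asymp\sqrt d$.*

We turn to ptychography. Here $V=\mathbb Z_d$, and $E=E_\delta$ joins distinct indices at cyclic distance less than $\delta$. The signal is $y=a\circ x$, with known magnitudes $a_\ell>0$. One observes a Hermitian perturbation $\hat Y$ of $Y=A_G\circ yy^*$, synchronizes $\hat X=\operatorname{sgn}(\hat Y)$ with the weights $|\hat Y_{\ell,j}|^p$, and multiplies the output by $a$. Corollaries 3.3 and 3.4 of [7] treat $p=1$ and $p=2$. We write $\Psi_a$ for the profile with $w_{\ell,j}=a_\ell^2a_j^2$ on $E$ and $\mu=a^2$. Corollary 3.6 below shows that $\Psi_a(\varepsilon^2)$ is the optimal squared error for the signal, up to constants.

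Split $\mathbb Z_d$ into the interval $I=\{1-k,\dots,k\}$, the set $J$ consisting of the $\delta-1$ indices on each side of $I$, and the remaining interval $B$. Put

$$
a=\alpha\ \text{ on } I,\qquad a=\beta\ \text{ on } J,\qquad a=1\ \text{ on } B. \tag{2}
$$

**Theorem 3.3.** *Fix integers $k\ge\delta\ge3$ and $d\ge2k+4\delta$, and numbers $p,\varepsilon,K>0$ and $\alpha\in(0,1]$. For every sufficiently small $\beta>0$ we have*

$$
\Psi_a(\varepsilon^2)\le8k\alpha^2+d^2\varepsilon^2,
$$

*and there are a signal $y$ with magnitudes (2) and data with $|\hat Y|=|Y|$ and $\|\hat Y-Y\|_F\le\varepsilon$ for which the following holds. For every normalization with $m_{1-\ell}=m_\ell$ and $m(B)\le Km(I)$, every minimizer $z$ of (1) with weights $|\hat Y_{\ell,j}|^p$ satisfies*

$$
\operatorname{dist}(a\circ\operatorname{sgn}(z),y)^2\ge|B| .
$$

The theorem covers the usual normalizations, and also every symmetric rule that looks only at nearby magnitudes.

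**Corollary 3.4.** *Let $\delta\ge3$ and $p>0$. In each case below there are a signal with $\|y\|_\infty=1$ and data with $\|\hat Y-Y\|_F\le\varepsilon$ on which ER with weights $|\hat Y_{\ell,j}|^p$ has signal error at least $\sqrt{d/2}$.*

*(i) Let $d\ge8\delta$ and $0<\varepsilon\le1$, and let $m$ be any of $1$, $\deg$ and $a^2$. The example satisfies $\Psi_a(\varepsilon^2)\le2d^2\varepsilon^2$.*

*(ii) Let $r\ge\delta$, $d\ge8r$ and $0<\varepsilon\le1/d$. Let $m_\ell=\phi(a_{\ell-r},\dots,a_{\ell+r})$, where $\phi$ is any positive function that is invariant under reversing its arguments. The example satisfies $\Psi_a(\varepsilon^2)\le11r$.*

In (i) the optimal error tends to zero with $\varepsilon$ at fixed $d$, and the error of ER does not. In (ii) ER loses a factor of order at least $\sqrt{d/r}$. A normalization that depends on the whole graph removes these losses.

**Theorem 3.5.** *For every connected weighted graph $G$ and every $\mu$ there is a normalization $m$, depending only on $G$ and $\mu$, such that*

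$$
\operatorname{dist}_\mu(\operatorname{sgn}(z),x)\lesssim\operatorname{err}_*(\varepsilon)
$$

*for every $\varepsilon>0$, every instance of level $\varepsilon$ and every minimizer $z$ of (1). With $T=4\sum_{(\ell,j)\in E}w_{\ell,j}$, such an $m$ is obtained from $O(\log(T/\tau_G))$ semidefinite programs.*

The optimal guarantees carry over to noisy weights.

**Corollary 3.6.** *Let $(V,E)$ be any connected graph and $y=a\circ x$ with known $a>0$. Let $\hat Y$ be Hermitian with support $E$ and $\|\hat Y-Y\|_F\le\varepsilon$. Apply LSP, SDP or the method of Theorem 3.5 with weights $|\hat Y_{\ell,j}|^2$ and $\mu=a^2$. The output $u$ satisfies*

$$
\operatorname{dist}(a\circ u,y)^2\lesssim\Psi_a(\varepsilon^2).
$$

*Every estimator has worst-case squared error at least $\Psi_a(\varepsilon^2)/3$ over such $x$ and $\hat Y$.*

## 4 Proofs

For $U:V\to\mathbb C^n$ let $\hat{\mathcal E}(U)=\sum_{(\ell,j)\in E}w_{\ell,j}\|U_\ell-\hat X_{\ell,j}U_j\|^2$. For scalar $z$ this equals $2z^*\hat Lz$, and an instance has level $\varepsilon$ exactly when $\hat{\mathcal E}(x)\le\varepsilon^2$.

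Suppose that all $\|U_\ell\|\le1$, and put $F_\ell=x_\ell^*U_\ell$. Then $\|F_\ell-F_j\|\le\|U_\ell-\hat X_{\ell,j}U_j\|+|\hat X_{\ell,j}-X_{\ell,j}|$ on each edge. On an instance of level $\varepsilon$ this gives

$$
\mathcal E(F)^{1/2}\le\hat{\mathcal E}(U)^{1/2}+\varepsilon. \tag{3}
$$

As in [7], we also use the elementary inequality

$$
|\operatorname{sgn}(\xi)-e^{i\theta}|\le2|\xi-e^{i\theta}|,\qquad \xi\in\mathbb C. \tag{4}
$$

For Euclidean-valued maps $F$, define

$$
Q(F)=\frac1{\mu(V)}\sum_{\ell,j\in V}\mu_\ell\mu_j\min\{1,\|F_\ell-F_j\|^2\},\qquad
\Omega(t)=\max_{\mathcal E(F)\le t}Q(F).
$$

Since $Q(cF)\ge c^2Q(F)$ for $0\le c\le1$, we have

$$
Q(F)\le\Omega(t)\,\big(1+\mathcal E(F)/t\big)\qquad\text{for all }F\text{ and all }t>0. \tag{5}
$$

The quantities $Q$, $\Omega$, $\Psi$ and $\operatorname{dist}_\mu^2$ are homogeneous of degree one in $\mu$, so we may assume $\mu(V)=1$ when convenient.

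We need five lemmas. The first is Maz'ya's capacitary inequality [15], which we prove for completeness.

**Lemma 4.1.** *If $g:V\to[0,\infty)$ vanishes somewhere, then*

$$
\int_0^{\max g}\operatorname{cap}(\{g>s\},\{g=0\})\,2s\,ds\le6\,\mathcal E(g).
$$

*Proof.* Use the test function $f^s=\min\{1,(2g/s-1)_+\}$. On an edge with $g_j\le g_\ell$ we have $f^s_\ell-f^s_j=\frac2s\big|[g_j,g_\ell]\cap[s/2,s]\big|$. Hence

$$
\int_0^\infty|f^s_\ell-f^s_j|^2\,2s\,ds\le8(g_\ell-g_j)\int_{g_j}^{g_\ell}\int_u^{2u}\frac{ds}s\,du=8\log2\,(g_\ell-g_j)^2 .
$$

Multiply by $w_{\ell,j}$ and sum. ∎

**Lemma 4.2.** *For all $t>0$, $\Omega(t)\le64\,\Psi(t)$.*

*Proof.* Assume $\mu(V)=1$. If $\mu(A)\le\mu(A')$, the definition of $\Psi$ gives $\mu(A)\le\Psi(t)(1+\operatorname{cap}(A,A')/t)$.

Let $f$ be real-valued with $\mu$-median $c$, and put $g^\pm=(f-c)_\pm$. Each $g^\pm$ vanishes on a set of mass at least $1/2$. By Lemma 4.1,

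$$
\sum_\ell\mu_\ell\min\{1,g_\ell^\pm\}^2=\int_0^1\mu(\{g^\pm>s\})\,2s\,ds\le\Psi(t)\big(1+6\mathcal E(g^\pm)/t\big).
$$

Since $\mathcal E(g^+)+\mathcal E(g^-)\le\mathcal E(f)$, we obtain

$$
Q(f)\le4\sum_\ell\mu_\ell\min\{1,|f_\ell-c|^2\}\le4\Psi(t)\big(2+6\mathcal E(f)/t\big).
$$

Now let $\mathcal E(F)\le t$ and take $f_\ell=\langle\gamma,F_\ell\rangle$ for a real standard Gaussian vector $\gamma$. Then $\mathbb E\,\mathcal E(f)=\mathcal E(F)$. Moreover $\min\{1,\gamma_1^2s^2\}\ge\min\{1,\gamma_1^2\}\min\{1,s^2\}$, and $\mathbb E\min\{1,\gamma_1^2\}=1-\sqrt{2/(\pi e)}>1/2$. Thus $Q(F)\le2\,\mathbb EQ(f)\le64\Psi(t)$. ∎

**Lemma 4.3.** *Suppose that $\mu=1$ on $S\subset V$ and that the subgraph induced on $S$ has spectral gap $\tau_S>0$. Then $\Psi(t)\le2\max\{\mu(V\setminus S),\,t/\tau_S\}$.*

*Proof.* It suffices to consider sets with $n=\min\{\mu(A),\mu(A')\}>2\mu(V\setminus S)$. Both sets then contain at least $n/2$ vertices of $S$. Every test function for their capacity satisfies $\mathcal E(f)\ge2\tau_S\min_c\sum_{\ell\in S}|f_\ell-c|^2\ge\tau_Sn/2$. Hence $nt/\operatorname{cap}(A,A')\le2t/\tau_S$. ∎

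**Lemma 4.4.** *Suppose that $\min_c\|f-c\|_m^2\le\mathcal E(f)$ for all real $f$. On an instance of level $\varepsilon$, every minimizer $z$ of (1) satisfies $\operatorname{dist}_m(\operatorname{sgn}(z),x)\le12\varepsilon$.*

*Proof.* The hypothesis extends to complex $f$ by separating real and imaginary parts. Scale $z$ so that $\|z\|_m=\|x\|_m$. Then $\mathcal E(|z|)\le\hat{\mathcal E}(z)\le\varepsilon^2$, so $\||z|-c\|_m\le\varepsilon$ for some constant $c\ge0$. By the scaling, $\|c-1\|_m=\big|\|c\|_m-\|z\|_m\big|\le\varepsilon$. Therefore $\||z|-1\|_m\le2\varepsilon$.

Let $z'_\ell=z_\ell/\max\{1,|z_\ell|\}$ and $h_\ell=x_\ell^*z'_\ell$. Projection onto the unit disc is 1-Lipschitz and commutes with rotations, so $\hat{\mathcal E}(z')\le\varepsilon^2$. By (3) and the hypothesis, $\|h-c'\|_m\le2\varepsilon$ for some $c'=|c'|e^{i\theta}$. Since $\||h|-1\|_m\le2\varepsilon$, it follows that $\|c'-e^{i\theta}\|_m\le4\varepsilon$ and $\|h-e^{i\theta}\|_m\le6\varepsilon$. Now apply (4). ∎

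For an involution $\sigma$ of $V$, call $z$ *even* if $z_{\sigma\ell}=z_\ell$ for all $\ell$, and *odd* if $z_{\sigma\ell}=-z_\ell$ for all $\ell$. Let $\lambda_+$ and $\lambda_-$ be the minima of the quotient (1) over even and odd vectors.

**Lemma 4.5.** *Suppose that $\sigma$ preserves $W$, $m$ and $\hat X$, and that $\lambda_-<\lambda_+$. Then every minimizer $z$ of (1) is odd, and $\operatorname{sgn}(z)$ sums to zero over every $\sigma$-invariant set.*

*Proof.* The permutation matrix of $\sigma$ commutes with $\hat L$ and with $\operatorname{diag}(m)$. The numerator and the denominator of (1) therefore both split into an even and an odd contribution, and a minimizer has no even part. ∎

**Proof of Theorem 3.1.** For the lower bound, let $A,A'$ attain $\Psi(\varepsilon^2)$ and let $f$ attain their capacity. Put

$$
n=\min\{\mu(A),\mu(A')\},\qquad \vartheta=\min\{1,\varepsilon/\operatorname{cap}(A,A')^{1/2}\}.
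$$

Each of the vectors $x^\pm=e^{\pm i\vartheta f}$ forms an instance of level $\varepsilon$ with the same data $\hat X=A_G$. Considering only the entries in $A\cup A'$ gives

$$
\operatorname{dist}_\mu(x^+,x^-)^2\ge\tfrac n2|e^{2i\vartheta}-1|^2=2n\sin^2\vartheta\ge\tfrac43n\vartheta^2=\tfrac43\Psi(\varepsilon^2).
$$

Any estimate is at least half of $\operatorname{dist}_\mu(x^+,x^-)$ away from one of the two vectors. This proves the lower bound.

For the upper bound, assume $\mu(V)=1$ and write $\langle\cdot\rangle$ for the $\mu$-mean. Let $Z\succeq0$ have unit diagonal and satisfy $\operatorname{tr}(\hat LZ)\le x^*\hat Lx$. This covers the SDP solutions, and also $Z=\tilde x\tilde x^*$, whose rounding is $\tilde x$ up to a phase.

Write $Z=UU^*$ with unit rows $U_\ell$, and put $F_\ell=x_\ell^*U_\ell$. Then $\hat{\mathcal E}(U)\le\varepsilon^2$, so $\mathcal E(F/2)\le\varepsilon^2$ by (3). The variance of $F$ thus satisfies

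$$
\nu:=1-\|\langle F\rangle\|^2=2Q(F/2)\le2\Omega(\varepsilon^2).
$$

Up to scaling, a leading eigenvector of $Z\operatorname{diag}(\mu)$ is $v=U\xi$, where the unit vector $\xi$ maximizes $\sum_\ell\mu_\ell|F_\ell\xi|^2$. Put $h_\ell=F_\ell\xi=x_\ell^*v_\ell$. Then

$$
|h_\ell|\le1,\qquad \|h\|_\mu^2\ge\|\langle F\rangle\|^2=1-\nu,\qquad \|h-\langle h\rangle\|_\mu^2\le\nu .
$$

Hence $|\langle h\rangle|\ge|\langle h\rangle|^2\ge1-2\nu$, and $\min_\theta\|h-e^{i\theta}\|_\mu^2\le2-2|\langle h\rangle|\le4\nu$. By (4), $\operatorname{dist}_\mu(\operatorname{sgn}(v),x)^2\le32\,\Omega(\varepsilon^2)$. Lemma 4.2 completes the proof. ∎

**Proof of Theorem 3.2.** We attach a path to an expander. Slight inconsistencies in the expander drive the eigenvector onto the path, and one sign change on the path makes it odd.

*The graph.* Put $q=\lfloor\Delta/24\rfloor$ and $N=2\lfloor d/(24q)\rfloor$. For every even $N$ there is a graph $H$ on $N$ vertices with degrees at most 3 and $\tau_H\gtrsim1$. For large $N$ a random cubic graph will do [8], and for bounded $N$ a path.

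Replace each vertex of $H$ by a clique of size $6q$ and each edge by a complete bipartite graph. The resulting graph $G_0$ has $n=6qN\in[d/4,d/2]$ vertices and degrees at most $24q-1$. On vectors that are constant on each clique, its Laplacian acts as $6q$ times that of $H$. A vector with sum zero supported on the clique of a vertex $v$ is an eigenvector with eigenvalue $6q(1+\deg_Hv)$. Hence $\tau_{G_0}\gtrsim\Delta$.

Partition each clique into $q$ pairs of cyclically oriented triangles. Let $\sigma$ exchange the two triangles of every pair, preserving their orientation. Put $k=\lceil(d/\Delta)^{1/3}\rceil+1$, so that $2\le k\le d/4$. Choose a vertex $o$ and add a path

$$
o,\ p_1,\ \dots,\ p_{2k},\ \sigma o
$$

with $2k$ new vertices. Set $\sigma p_i=p_{2k+1-i}$. The resulting graph $G$ has at most $d$ vertices and degrees at most $\Delta$, and $\sigma$ is an automorphism of it.

*The data.* Let $x=\mathbf 1$ and $\eta=\pi/(2k)$. Set $\hat X=e^{i\eta}$ along the oriented edges of the triangles, with the conjugate value on the reversed edges. Set $\hat X=-1$ on the edge $\{p_k,p_{k+1}\}$ and $\hat X=1$ on all other edges. These data are $\sigma$-invariant, and the instance has level $\varepsilon$ with $\varepsilon^2=2n\eta^2+8$. By Theorem 3.1 and Lemma 4.3, the squared errors of LSP and SDP, and hence $\operatorname{err}_*(\varepsilon)^2$, are

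$$
\lesssim\ k+\frac{d}{k^2\Delta}\ \lesssim\ (d/\Delta)^{1/3}. \tag{6}
$$

*The eigenvector.* Let $\lambda=2-2\cos\eta$. Each of the chosen triangles contributes to $z^*\hat Lz$ a form with eigenvalues $2-2\cos(\eta+2\pi r/3)$, $r=0,1,2$. All of these are at least $\lambda$, because $\eta\le\pi/3$.

Put $z'_i=z_{p_i}$ for $i\le k$ and $z'_i=-z_{p_i}$ for $i>k$. The edges among the $p_i$ contribute $\sum_{i<2k}|z'_i-z'_{i+1}|^2$. If $z$ is even, then $\sum_iz_i'=0$. A path on $2k$ vertices has spectral gap $\lambda$, so this contribution is at least $\lambda\|z'\|_2^2$. Discarding the remaining edges gives $\lambda_+\ge\lambda$.

The vector that vanishes on $G_0$ and has $z_i'=\sin\frac{\pi i}{2k+1}$ is odd. Its quotient (1) equals $2-2\cos\frac\pi{2k+1}<\lambda$. By Lemma 4.5, every output of ER is orthogonal to $x$ and so has squared error at least $|V|\ge d/4$. Comparison with (6) proves the lower bound in (i). Taking $\Delta=d$ proves the lower bound in (ii).

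*The upper bounds.* Now let $G$ be any connected weighted graph with $n\le d$ vertices. Put $t=\varepsilon^2$ and $P=\Omega(t)$. By Lemma 4.2 and Theorem 3.1, $P\lesssim\operatorname{err}_*(\varepsilon)^2$. Scaling $m$ does not change the minimizers of (1), so Lemma 4.4 with $m\equiv2\tau_G$ and the trivial bound give

$$
\operatorname{err}_{\rm ER}(\varepsilon)^2\lesssim\min\{n,\,t/\tau_G\}. \tag{7}
$$

We may therefore assume that $P<t/\tau_G$ and $P<n/2$.

Let $v$ be a real eigenvector of $D-W$ for $\tau_G$ with $\max v=\|v\|_\infty=1$, and put $s=\|v\|_2^2\ge1$. For $F=cv/2$ with $0\le c\le1$ we have $Q(F)=c^2s/2$ and $\mathcal E(F)=\tau_GQ(F)$. Thus $P\ge\min\{s/2,t/\tau_G\}$, which forces $P\ge s/2\ge1/2$. Together with (7), this proves (ii).

Suppose in addition that $G$ is unweighted with degrees at most $\Delta$. The map $F_\ell=ce_\ell/\sqrt2$ has $Q(F)=c^2(n-1)$ and $\mathcal E(F)\le c^2\Delta n$. Hence $P\ge\frac12\min\{n,t/\Delta\}$, which forces $t\le2\Delta P$.

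Follow a simple path from a vertex where $v=1$ towards a vertex where $v<0$, and stop at the first vertex with $v\le1/2$. This uses at most $4s$ edges, so $\tau_Gs\ge1/(16s)$ by the Cauchy–Schwarz inequality. Therefore $1/\tau_G\le64P^2$, and (7) yields

$$
\operatorname{err}_{\rm ER}(\varepsilon)^2\lesssim\min\{n,\Delta P^3\}\le n^{2/3}\Delta^{1/3}P .
$$

This proves (i). ∎

**Proof of Theorem 3.3.** The graph induced on $B$ contains a spanning path with unit weights, so its spectral gap is at least $4/d^2$. For $\beta\le\alpha$ we have $\mu(I\cup J)\le4k\alpha^2$. Lemma 4.3 gives the bound on $\Psi_a$.

*The data.* Let $\sigma\ell=1-\ell$, $I_+=\{1,\dots,k\}$ and $I_-=\sigma I_+$. Take $x=-1$ on $I_-$ and $x=1$ elsewhere. Put $b=k+\delta$ and $\eta=\min\{1,\varepsilon/4\}$, and set

$$
\hat X_{b,b+1}=\hat X_{\sigma b,\sigma(b+1)}=e^{i\eta},
$$

with the conjugate value on the reversed edges. Set $\hat X=-1$ on the edges between $I_-$ and $I_+$, and $\hat X=1$ on all other edges. Finally let $\hat Y=aa^T\circ\hat X$.

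These data are $\sigma$-invariant. They differ from $Y$ only on the two rotated edges and on the edges between $I_-$ and $J$. Thus $\|\hat Y-Y\|_F^2\le4\eta^2+4\delta^2\beta^2\le\varepsilon^2$ for small $\beta$.

No edge joins $I$ to $B$, and no edge joins the two intervals of $J$. Each $j\in J$ has exactly $\delta$ neighbors outside $J$, including at least one in $I$ and one in $B$. The edges to these neighbors have total weight $\beta^p\gamma_j$, where $\gamma_j\in[1,\delta]$ does not depend on $\beta$. Put $\rho=\alpha^p/\delta^3$.

*Even vectors.* Let $z$ be even and $\zeta=\max_{\ell\in I\cup B}|z_\ell|$. If the edges inside $I$ contribute nothing to $z^*\hat Lz$, then $z|_I$ is a multiple of the odd vector $x|_I$, so $z|_I=0$. If the edges inside $B$ contribute nothing, then $z$ vanishes on the inconsistent triangle $\{b,b+1,b+2\}$, and hence on all of $B$. By compactness, these two families of edges together contribute at least $2c\zeta^2$, where $c>0$ is independent of $\beta$ and $m$.

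On the edges leaving $J$, use $|z_j-z_\ell|^2\ge(1-\rho)|z_j|^2-\rho^{-1}\zeta^2$. For small $\beta$ the negative terms sum to at most $c\zeta^2$ in absolute value, and so

$$
z^*\hat Lz\ge c\zeta^2+(1-\rho)\beta^p\sum_{j\in J}\gamma_j|z_j|^2 .
$$

Also $\|z\|_m^2\le(K+1)m(I)\zeta^2+\sum_{j\in J}m_j|z_j|^2$. Therefore

$$
\lambda_+\ge\min\Big\{\frac{c}{(K+1)m(I)},\ \min_{j\in J}\frac{(1-\rho)\beta^p\gamma_j}{m_j}\Big\}. \tag{8}
$$

*Odd vectors.* We show that $\lambda_-$ is smaller than every term in (8). The odd vector $v=\mathbf 1_{I_+}-\mathbf 1_{I_-}$ has quotient at most $\delta^2\beta^p/m(I)$. This is below the first term for small $\beta$.

By symmetry it remains to treat $j$ in the interval of $J$ next to $I_+$. This interval is joined to $I_+$ by $n=\delta(\delta-1)/2$ edges, of which $n_j\ge1$ contain $j$, and it has no edge to $I_-$. The odd vector $z=e_j-e_{\sigma j}+v/n$ satisfies $\|z\|_m^2\ge2m_j$ and

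$$
\tfrac12z^*\hat Lz\le\beta^p\Big(\gamma_j-\frac{2\alpha^pn_j}n+\frac{\alpha^p}n\Big)+\delta\beta^{2p}\le(1-2\rho)\beta^p\gamma_j+\delta\beta^{2p}.
$$

Here we used $\alpha^p/n\ge2\rho\delta\ge2\rho\gamma_j$. The right side is less than $(1-\rho)\beta^p\gamma_j$ once $\delta\beta^p<\rho$.

Thus $\lambda_-<\lambda_+$ for small $\beta$, uniformly over the admissible $m$. By Lemma 4.5, $\operatorname{sgn}(z)$ sums to zero over $B$ for every minimizer $z$. Since $y=1$ on $B$, these entries contribute at least $|B|$ to the squared error for every global phase. ∎

**Remark.** These failures do not rest on the convention $\operatorname{sgn}(0)=0$. Suppose that $\sigma$ has no fixed point, as in Theorem 3.2 and, for even $d$, in Theorem 3.3. For a given $m$, an arbitrarily small invariant perturbation of $\hat X$ ensures that almost every minimizer has no zero entry.

To see this, take a neighborhood of invariant data in which $\lambda_-<\lambda_+$. Choose data in it that minimize first the dimension of the bottom eigenspace of (1), and then the size of its common zero set $S$. Both the dimension and $S$ are then locally constant. If $S\ne\emptyset$, pick an edge $(\ell,j)$ with $\ell\in S$ and $j\notin S$, and rotate the data slightly on this edge and its mirror image. The form is unchanged on vectors vanishing on $S$, so the eigenspace is unchanged. But for a minimizer with $z_j\neq0$, exactly one term changes in the eigenvalue equation $\sum_iw_{\ell,i}\hat X_{\ell,i}z_i=0$. This is a contradiction.

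**Proof of Corollary 3.4.** For (i), take $k=\delta$ and $\alpha=\varepsilon$. The three normalizations are symmetric, and for each of them $m(B)/m(I)$ stays bounded as $\beta\to0$. Theorem 3.3 applies, with $|B|\ge d/2$.

For (ii), take $k=r+1$ and $\alpha=1$. Then $|B|\ge\max\{d/2,2k\}$, and $m$ is symmetric. Consider a window of radius $r$ centered in $B$. Either it contains only ones, like the window centered at $1\in I$, or it meets exactly one interval of $J$. In the second case, reflection about the midpoint of that interval gives a window centered in $I$ with the same entries in reverse order. Hence $m_\ell\le m(I)$ for all $\ell\in B$, and Theorem 3.3 applies with $K=d$. ∎

**Proof of Theorem 3.5.** Assume $\mu(V)=1$ and let $\mathcal T=\{2^{-i}T:i\ge0\}$. We look for a vector $m\geq0$ and a matrix $\Pi$ such that

$$
\sum_j\Pi_{\ell,j}=m_\ell,\qquad0\le\Pi_{\ell,j}\le\tfrac43m_\ell\mu_j, \tag{9}
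$$

$$
\sum_{\ell,j}\Pi_{\ell,j}|f_\ell-f_j|^2\le20\,\mathcal E(f)\qquad\text{for all real }f, \tag{10}
$$

$$
\sum_\ell\Big(\mu_\ell-\frac{4\Omega(t)}t\,m_\ell\Big)_+\le4\Omega(t)\qquad\text{for all }t\in\mathcal T. \tag{11}
$$

*Step 1: the conditions form a semidefinite program.* Condition (10) is a linear matrix inequality. Each $\Omega(t)$ is the value of a semidefinite program in the Gram matrix of $F$. Since $\mathcal E(F)\ge\tau_G\|F_\ell-F_j\|^2$ for all $\ell,j$, the truncation in $Q$ is inactive when $\mathcal E(F)\le\tau_G$. So $\Omega(t)/t$ is a constant $\omega$ for $t\le\tau_G$. The conditions (11) for these $t$ together say that $4\omega m_\ell\ge\mu_\ell$ for all $\ell$. In particular $m>0$. Only $O(\log(T/\tau_G))$ other values of $t$ remain.

*Step 2: every solution is an optimal normalization.* Let $f$ be real with $\mu$-median $c$. By (9), at most two thirds of the mass of row $\ell$ of $\Pi$ lies on indices $j$ for which $f_j$ is strictly on the same side of $c$ as $f_\ell$. Hence

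$$
\|f-c\|_m^2\le3\sum_{\ell,j}\Pi_{\ell,j}|f_\ell-f_j|^2\le60\,\mathcal E(f).
$$

Lemma 4.4, applied to $m/60$, gives $\operatorname{dist}_m(\operatorname{sgn}(z),x)^2\lesssim\varepsilon^2$.

Every instance has level $\sqrt T$, so we may assume $\varepsilon^2\le T$ and choose $t\in\mathcal T$ with $t\le\varepsilon^2\le2t$. Each entry has squared error at most 4. By (11),

$$
\operatorname{dist}_\mu(\operatorname{sgn}(z),x)^2\le\frac{4\Omega(t)}t\operatorname{dist}_m(\operatorname{sgn}(z),x)^2+16\,\Omega(t)\lesssim\Omega(\varepsilon^2).
$$

By Lemma 4.2 and Theorem 3.1, this is $\lesssim\operatorname{err}_*(\varepsilon)^2$.

*Step 3: a solution exists.* Define

$$
\kappa(u)=\sup_{t\in\mathcal T}\ t\Big(\frac u{4\Omega(t)}-1\Big)_+ .
$$

This function is finite by Step 1. It is convex and nondecreasing, and $\kappa(0)=0$. By (5),

$$
\kappa(4Q(F))\le\mathcal E(F)\qquad\text{for all }F. \tag{12}
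$$

Given an ordering of $V$, let $S_\ell$ be the set of predecessors of $\ell$ and put

$$
m_\ell=\kappa(\mu(S_\ell)+\mu_\ell)-\kappa(\mu(S_\ell)).
$$

These are the marginal vectors of Shapley [18]. By convexity, replacing $S_\ell$ by $S_\ell\cap A$ does not increase the right side. Summing over $\ell\in A$ gives $m(A)\ge\kappa(\mu(A))$ for every $A$, with equality for initial segments. Taking for $A$ the set of indices with a positive term in (11) shows that $m$ satisfies (11).

For any set $C$ with $\mu(C)\ge3/4$, the matrix $\Pi_{\ell,j}=m_\ell\mu_j\mathbf 1_C(j)/\mu(C)$ satisfies (9). Let $\mathcal P$ be the convex hull of the finitely many pairs $(m,\Pi)$ obtained from all orderings and all such $C$. Every element of $\mathcal P$ satisfies (9) and (11).

We claim that for each Euclidean-valued $F$, some element of $\mathcal P$ satisfies

$$
\sum_{\ell,j}\Pi_{\ell,j}\|F_\ell-F_j\|^2\le20\,\mathcal E(F). \tag{13}
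$$

Let $r\ge0$ be minimal such that, for some $o\in V$, the set $C=\{j:\|F_j-F_o\|\le r\}$ has mass at least $3/4$. Put $g_\ell=(\|F_\ell-F_o\|-r)_+$. Order $V$ by decreasing $g$, and take the pair $(m,\Pi)$ given by this ordering and by $C$.

For $s>0$, a nonempty level set $A=\{g>s\}$ is an initial segment. A function $f$ attaining $\operatorname{cap}(A,C)$ has $Q(f)\ge2\mu(A)\mu(C)\ge\mu(A)$. Thus $m(A)=\kappa(\mu(A))\le\operatorname{cap}(A,C)$ by (12). Lemma 4.1 gives

$$
\sum_\ell m_\ell g_\ell^2\le6\,\mathcal E(g)\le6\,\mathcal E(F).
$$

If $r>0$, minimality shows that $\mu(\{j:\|F_j-F_\ell\|\ge r\})>1/4$ for every $\ell$. Then $Q(F/r)\ge1/4$, and (12) gives

$$
r^2m(V)=r^2\kappa(1)\le\mathcal E(F).
$$

This also holds for $r=0$. For $j\in C$ we have $\|F_\ell-F_j\|^2\le(g_\ell+2r)^2\le2g_\ell^2+8r^2$. The last two displays now yield (13).

The difference of the two sides of (13) is affine in $(m,\Pi)$ and linear in the Gram matrix of $F$. Apply the minimax theorem to $\mathcal P$ and the set of real positive semidefinite matrices of trace one. It provides a single element of $\mathcal P$ that satisfies (13) for all $F$, and hence (10). ∎

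**Proof of Corollary 3.6.** Note that $\operatorname{dist}(a\circ u,y)=\operatorname{dist}_\mu(u,x)$. For data with $|\hat Y|=|Y|$ and the weights $|Y_{\ell,j}|^2$, we have $\|\hat Y-Y\|_F=\|R\circ(\hat X-X)\|_F$. The lower bound thus follows from Theorem 3.1.

For general data, let $\widehat{\operatorname{cap}}$ and $\hat\Psi$ refer to the weights $|\hat Y_{\ell,j}|^2$, and $\operatorname{cap}$ to the weights $|Y_{\ell,j}|^2$. As in [7], inequality (4) gives $|\hat Y_{\ell,j}|\,|\hat X_{\ell,j}-X_{\ell,j}|\le2|\hat Y_{\ell,j}-Y_{\ell,j}|$. So the instance has level $2\varepsilon$ for the noisy weights.

Test functions for capacities take values in $[0,1]$. Minkowski's inequality therefore gives $\operatorname{cap}^{1/2}\le\widehat{\operatorname{cap}}{}^{1/2}+\varepsilon$, and hence

$$
\max\{\operatorname{cap},\varepsilon^2\}\le4\max\{\widehat{\operatorname{cap}},\varepsilon^2\}.
$$

It follows that $\hat\Psi(4\varepsilon^2)\le4\hat\Psi(\varepsilon^2)\le16\Psi_a(\varepsilon^2)$. Theorems 3.1 and 3.5 finish the proof. ∎

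## 5 Discussion and future work

The two bounds of Theorem 2.1 admit different improvements. For LSP, the spectral gap can be replaced by the capacity profile, which is optimal up to a constant on every connected graph and for every choice of $\mu$. For ER, this replacement fails by the factors in Theorems 3.2 and 3.3. The cause is that a small, weakly attached set can capture the eigenvector and spoil its phases on the rest of the graph.

Our lower bounds use adversarial noise, so they do not conflict with the experiments with random noise in [7]. Whether ER can lose a polynomial factor under independent noise is not addressed here. Corollary 3.4(ii) concerns symmetric local normalizations with the weights $|\hat Y_{\ell,j}|^p$. It does not cover methods that first prune the graph, as in [1]. We have not optimized the absolute constants.

The normalization of Theorem 3.5 is computed once for a given $G$ and $\mu$, after which each data set requires one eigenvector. In ptychography the weights change with the signal, so this preprocessing offers no saving over SDP. It would be useful to compute such a normalization in nearly linear time, for example with fast Laplacian solvers [9].

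## References

[1] B. Alexeev, A. S. Bandeira, M. Fickus, D. G. Mixon. Phase retrieval with polarization. *SIAM J. Imaging Sci.* 7 (2014).

[2] A. S. Bandeira, A. Singer, D. A. Spielman. A Cheeger inequality for the graph connection Laplacian. *SIAM J. Matrix Anal. Appl.* 34 (2013).

[3] F. Barthe, P. Cattiaux, C. Roberto. Concentration for independent random variables with heavy tails. arXiv:math/0505492.

[4] P. Cattiaux, P. Cordero-Encinar, A. Guillin. Weak functional inequalities for perturbed measures. arXiv:2603.07790.

[5] P. Cattiaux, N. Gozlan, A. Guillin, C. Roberto. Functional inequalities for heavy tails distributions and application to isoperimetry. arXiv:0807.3112.

[6] L. Demanet, V. Jugnon. Convex recovery from interferometric measurements. arXiv:1307.6864.

[7] F. Filbir, F. Krahmer, O. Melnyk. On recovery guarantees for angular synchronization. *J. Fourier Anal. Appl.* 27 (2021), 31. Numbering follows arXiv:2005.02032.

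[8] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* 195 (2008).

[9] D. A. Spielman, S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.* 35 (2014).

[10] C. Gao, A. Y. Zhang. Exact minimax estimation for phase synchronization. arXiv:2010.04345.

[11] C. Gao, A. Y. Zhang. SDP achieves exact minimax optimality in phase synchronization. arXiv:2101.02347.

[12] S. Guattery, G. L. Miller. On the quality of spectral separators. *SIAM J. Matrix Anal. Appl.* 19 (1998).

[13] M. A. Iwen, B. Preskitt, R. Saab, A. Viswanathan. Phase retrieval from local measurements: improved robustness via eigenvector-based angular synchronization. *Appl. Comput. Harmon. Anal.* 48 (2020).

[14] B. Maurey. Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* 11 (1974).

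[15] V. Maz'ya. *Sobolev Spaces.* Springer, 1985.

[16] B. Preskitt. *Phase Retrieval from Locally Supported Measurements.* PhD thesis, UC San Diego, 2018.

[17] M. Röckner, F.-Y. Wang. Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.* 185 (2001).

[18] L. S. Shapley. Cores of convex games. *Internat. J. Game Theory* 1 (1971).

[19] A. Singer. Angular synchronization by eigenvectors and semidefinite programming. *Appl. Comput. Harmon. Anal.* 30 (2011).

[20] A. Y. Zhang. Exact minimax optimality of spectral methods in phase synchronization and orthogonal group synchronization. arXiv:2209.04962.

[21] Y. Zhang, K. Rohe. Understanding regularized spectral clustering via graph conductance. *NeurIPS* (2018).
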